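\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\tilde X}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{\bf The Leverage Histogram and the Bias of Cluster-Robust Standard Errors with Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ng (2022) reads a leverage histogram with a low mean and a small spread as a sign that the cluster-robust standard error has little bias. We find how low the mean and how small the spread must be when clusters are large. Consider $G$ clusters of size $m$, i.i.d.\ regressors, an independent first-stage error and vanishing leverage. Let the correlated part of the error have at most $\rho$ times the idiosyncratic variance, and put $\theta^2=\rho m(\text{variance}+\text{mean}/G)$, using the variance and mean of the histogram. The limiting ratio of the Liang--Zeger standard error to the true one then ranges exactly over the interval with endpoints $\sqrt{1+\theta^2/4}\pm\theta/2$. The Bell--McCaffrey correction only halves $\theta$. The classical wild cluster bootstrap also fails, and we obtain the exact worst-case size of all three tests. They require the number of controls to be $o(G^2)$, however large the sample is. The cluster jackknife, the leave-cluster-out crossfit estimator and the jackknife-based bootstraps remain asymptotically exact at every finite $\theta$.
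\end{abstract}

\section{Introduction}

The cluster-robust standard error of Liang and Zeger (1986), LZ hereafter, puts residuals in the place of errors. Its bias is therefore governed by the hat matrix. For independent observations, Chesher and Jewitt (1987) bound the bias in terms of leverage. Ng (2022) carries their approach over to clustered data and gives conditions under which the bias vanishes together with the maximum leverage. In his applications he uses the histogram of leverage points as a diagnostic, taking a low mean and a small spread as evidence of a small bias.

Ng's theorem assumes clusters of bounded size, whereas schools, hospitals and states may contain thousands of observations. We ask how low the mean of the histogram, and how small its spread, must be for a given cluster size.

Earlier work does not answer this question. With a fixed number of regressors, Hansen and Lee (2019) and Djogbenou, MacKinnon and Nielsen (2019) justify LZ under restrictions on the growth of the clusters, and the latter also justify the wild cluster bootstrap. The literature on many controls traces the failure of conventional standard errors to leverage that does not vanish, typically because the number of controls $k$ is proportional to the sample size $n$. It supplies corrections for that case; see Cattaneo, Jansson and Newey (2018), D'Adamo (2019), Kline, Saggio and S{\o}lvsten (2020) and, for growing clusters, Anatolyev and Ng (2026). Chen (2026) attributes the failure to the way the projection mixes errors from different clusters. In our setting leverage vanishes and this mixing is negligible.

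Two papers are closest to ours. Hansen (2025) proves that the conventional estimators can be biased all the way to zero, while the cluster jackknife is never biased downward. His worst case ranges over designs as well as error covariances, so it does not say what can happen in a given, well-balanced design. MacKinnon, Nielsen and Webb (2023), MNW hereafter, propose jackknife-based versions of the wild cluster bootstrap of Cameron, Gelbach and Miller (2008), and find by simulation that they improve on the classical version.

We show that a single computable function of the design, which we call the leverage dispersion, bounds the downward bias in every sample. In a class of designs with vanishing leverage, it determines the exact range of the bias and the exact worst-case size of the LZ test, of the test of Bell and McCaffrey (2002), BM hereafter, and of the classical bootstrap. These three can fail to first order while the jackknife, Ng's leave-cluster-out crossfit (LCOC) estimator and the restricted bootstraps of MNW remain valid. For i.i.d.\ regressors with an independent first-stage error, the dispersion is asymptotically
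\[
\frac1G\sum_{i=1}^n\Big(p_i-\frac kn\Big)^2+\frac{k}{G^2},
\]
where $p_i$ is the leverage of observation $i$ on the controls. Thus $k/n\to0$ is not enough for the conventional methods, even with Gaussian regressors and equal clusters. They also need $k/G^2\to0$.

Section 2 defines the dispersion and gives the finite sample bound. Section 3 states the assumptions and the main results. Section 4 evaluates the limits numerically, Section 5 gives two examples with i.i.d.\ clusters, and Section 6 concludes. All proofs are in the appendix.

\section{Bias with Clusters of Any Size}

\subsection{OLS and Its Variance Estimators}

Consider the model
\[
y=x\beta+W\gamma+u,\qquad \E(u\mid\X)=0,\qquad \E(uu'\mid\X)=\Omega=\operatorname{diag}(\Omega_1,\ldots,\Omega_G),
\]
where $\beta$ is a scalar, $W$ is $n\times k$ and $\X=(W,x)$ has full column rank. Cluster $g$ has $|g|$ observations. Subscripts $g,h,l$ select clusters, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $H$ and $P$ be the hat matrices of $\X$ and $W$, and let $p_i=P_{ii}$. Put
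\[
\hat v=(I-P)x,\qquad v=\sqrt n\,\hat v/\|\hat v\|,\qquad \Sigma=v'\Omega v/n .
\]
Then $Pv=0$, $H=P+vv'/n$, and the OLS estimator has $\Var(\hat\beta\mid\X)=\Sigma/\|\hat v\|^2$.

With $\hat u=(I-H)y$ and $a\in[0,1]$, define
\[
\hat\Sigma_a=\frac1n\sum_g\big(v_g'(I-H_{gg})^{-a}\hat u_g\big)^2,\qquad
t_a=\frac{\|\hat v\|(\hat\beta-\beta_0)}{\hat\Sigma_a^{1/2}} .
\]
The choices $a=0$, $\frac12$ and $1$ give LZ, BM and the cluster jackknife. The proportionate bias of LZ is $pb=\E(\hat\Sigma_0\mid\X)/\Sigma-1$.

\subsection{A Finite Sample Bound}

We write $\Omega\in\mathcal C(\rho)$ if, for every $g$,
\[
\Omega_g=\sigma^2(I+F_g),\qquad F_g\text{ is positive semidefinite},\qquad \tr F_g\le\rho|g| .
\]
The pattern of correlation is unrestricted. In a random effects model, $\rho$ is the ratio of the two variance components. If error variances are bounded and $\lambda_{\min}(\Omega)$ is bounded away from zero, as in Ng (2022), then $\Omega\in\mathcal C(\rho)$ with $\rho$ bounded. By scale invariance we set $\sigma=1$.

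\begin{defn}[Leverage dispersion]
Decompose $H_{gg}v_g=\tau_gv_g+r_g$ with $r_g'v_g=0$, taking $\tau_g=0$ if $v_g=0$. Let $r$ stack the $r_g$, and put
\[
D=\frac1n\sum_g|g|\,\|r_g\|^2,\qquad \theta=\sqrt{\rho D}.
\]
\end{defn}

The part of the estimated score $v_g'\hat u_g$ that comes from the cluster's own errors is $(1-\tau_g)v_g'u_g-r_g'u_g$. The factor $1-\tau_g$ is the familiar shrinkage. The term $r_g'u_g$ is absent for singleton clusters. In a large cluster it can matter even when $r_g$ is short, because $u_g$ may have variance of order $|g|$ in that direction.

\begin{thm}\label{t:finite}
For every design with $\tau=\max_g\tau_g<1$ and every $\Omega\in\mathcal C(\rho)$,
\[
1+pb\ \ge\ \Big(\sqrt{(1-\tau)^2+\theta^2/4}-\theta/2\Big)^2 .
\]
\end{thm}

For singleton clusters the bound is $(1-\max_iH_{ii})^2$. Unlike the eigenvalue bound in Theorem 2.1 of Ng (2022), it involves the unknown $\Omega$ only through $\rho$. We show next that it is asymptotically attained.

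\section{General Framework}

Limits are taken as $n\to\infty$, and all dimensions and distributions may depend on $n$.

{\bfseries Assumption 1}
\begin{quote}
Every cluster has $m$ observations and is divided into $T$ cells. The regressor matrices $\X_{gt}$ of the cells are independent over $(g,t)$ and, for each $t$, identically distributed over $g$. The matrix $\X$ has full column rank with probability tending to one.
\end{quote}

The leading case is that of i.i.d.\ rows, where each cell is one observation. The assumption also covers the sampling scheme of Ng's Monte Carlo panel, in which the controls have period-specific coefficients, and independent households grouped into regions. Dependence inside a cell is unrestricted. Let $\cS$ denote the information that lists, for each $t$, the $G$ matrices $\X_{gt}$ without their cluster labels. In particular, $\X'\X$ is a function of $\cS$.

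{\bfseries Assumption 2}
\begin{quote}
$\eta\nu=o_p(1)$, where $\eta=\max_g\|H_{gg}\|$ and $\nu=\max_{g,t}\|v_{gt}\|^2$.
\end{quote}

Since $\nu\ge1$ and $\eta\ge1/G$, the leverage of every cluster vanishes and $G\to\infty$. The assumption can be checked from the largest norm $\eta_0$ of a diagonal block of $H$ belonging to a cell. Given $\cS$, the matrix $(\X'\X)^{-1/2}\X_g'\X_g(\X'\X)^{-1/2}$ has mean $I/G$ and is a sum of independent positive semidefinite terms of norm at most $\eta_0$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\Pr(\eta\ge s\mid\cS)\le G(k+1)(e/(Gs))^{s/\eta_0}$ for $s\ge1/G$. Hence
\begin{equation}\label{chernoff}
\eta=O_p(1/G+\eta_0\log n).
\end{equation}

{\bfseries Assumption 3}
\begin{quote}
Given $\X$, the $u_g$ are independent with mean zero, and $\Omega\in\mathcal C(\rho)$. For a constant $K$ and all vectors $c$, $\E[(c'u_g)^4\mid\X]\le K(c'\Omega_gc)^2$. Each $\Omega_g$ is a function of $\X_g$ and $\cS$. Finally, $\max_gv_g'\Omega_gv_g=o_p(n\Sigma)$.
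\end{quote}

If the pairs $(\X_g,u_g)$ are independent, then $\Omega_g$ is automatically a function of $\X_g$. The last condition prevents any cluster from dominating the variance, so that $\hat\beta$ is asymptotically normal. The failures found below are therefore failures of the standard error or of the critical value.

{\bfseries Assumption 4}
\begin{quote}
The number $\rho$ is a function of $\cS$ bounded by a constant $\bar\rho$. Moreover, $\theta\xrightarrow{p}\theta_0\in[0,\infty)$ and $\rho\max_g\|r_g\|^2=o_p(G)$.
\end{quote}

One may think of $\rho$ as fixed. With equal clusters $D=G^{-1}\sum_g\|r_g\|^2$, so the last condition says that each cluster contributes negligibly to $\theta^2$. For statements about the bootstrap we also assume
\begin{equation}\label{boot}
\eta^2\nu k=o_p(G).
\end{equation}

\subsection{Theoretical Results}

For $b\in[0,1]$, let $\tilde u_g=(I-P_{gg})^{-b}[(I-P)(y-x\beta_0)]_g$. Let $u_g^*=\omega_g\tilde u_g$ with independent random signs $\omega_g$, and let $t_a^*$ be the statistic $t_a$ computed from $x\beta_0+u^*$. The bootstrap test rejects when $|t_a|$ exceeds the $1-\alpha$ quantile of $|t_a^*|$ given the data. The classical restricted wild cluster bootstrap is $(a,b)=(0,0)$. The choices $(1,0)$, $(0,1)$ and $(1,1)$ correspond to the three restricted variants of MNW.

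All our limits can be expressed through
\[
q(c)=\frac1n(v-cr)'\Omega(v-cr),\qquad \psi(\kappa)=\sqrt{1+\kappa^2/4}+\kappa/2 .
\]
Note that $q(0)=\Sigma$ and $1/\psi(\kappa)=\psi(\kappa)-\kappa$.

\begin{thm}[Representation]\label{t:rep}
Suppose Assumptions 1--4 hold and $\beta=\beta_0$.
\begin{enumerate}
\item[(i)] Both $\hat\Sigma_a/\Sigma$ and $\E(\hat\Sigma_a\mid\X)/\Sigma$ equal $q(1-a)/q(0)+o_p(1)$. The Kolmogorov distance between the law of $t_a$ given $\X$ and $N(0,q(0)/q(1-a))$ is $o_p(1)$.
\item[(ii)] Under \eqref{boot}, the Kolmogorov distance between the law of $t_a^*$ given the data and $N(0,q(1-b)/q(2-a-b))$ is $o_p(1)$.
\end{enumerate}
\end{thm}

In words, passing from errors to residuals replaces the weights $v$ by $v-r$. The classical bootstrap takes residuals a second time and arrives at $v-2r$. Leaving out the cluster undoes exactly one such step, and BM undoes half of one.

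Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Fix the sequence of design distributions. The \emph{worst-case size} of a test is the supremum, over sequences of error distributions satisfying Assumption 3, of the upper limit of its null rejection probability.

\begin{thm}[Sharp bounds]\label{t:sharp}
Suppose Assumptions 1, 2 and 4 hold, and let $\psi_a=\psi((1-a)\theta_0)$.
\begin{enumerate}
\item[(i)] Under Assumption 3,
\[
\psi_a^{-2}-o_p(1)\le\hat\Sigma_a/\Sigma\le\psi_a^2+o_p(1).
\]
Every point of $[\psi_a^{-2},\psi_a^2]$ is the probability limit of this ratio for some normal errors with $\Omega_g=I+f_gf_g'$ that satisfy Assumption 3.
\item[(ii)] The test that rejects when $|t_a|>z_\alpha$ has worst-case size $2\Phi(-z_\alpha/\psi_a)$.
\item[(iii)] Under \eqref{boot}, the classical bootstrap has worst-case size $2\Phi(-z_\alpha/(1+\theta_0^2))$.
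\end{enumerate}
\end{thm}

The bounds are attained in every design covered by the assumptions. In particular, once $\theta_0>0$, the same design admits a first-order bias of either sign. Factors such as $G/(G-1)$, or Student critical values with diverging degrees of freedom, do not alter these limits.

We now turn to the methods that leave out a cluster. We compute the LCOC estimator from the outcome $y-x\beta_0$, so that
\[
\hat\Sigma_{\rm LCOC}=\frac1n\sum_g\big(v_g'(y_g-x_g\beta_0)\big)\big(v_g'(I-H_{gg})^{-1}\hat u_g\big).
\]

\begin{thm}[Leaving out a cluster]\label{t:lco}
Suppose Assumptions 1--4 hold and $\beta=\beta_0$. Then $\hat\Sigma_1/\Sigma\xrightarrow{p}1$. If $\sum_{g,t}(v_{gt}'W_{gt}\gamma)^2=O_p(n)$, then also $\hat\Sigma_{\rm LCOC}/\Sigma\xrightarrow{p}1$. The rejection probabilities of the corresponding $t$-tests tend to $\alpha$. Under \eqref{boot}, so does that of every bootstrap test with $a=1$ or $b=1$.
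\end{thm}

It remains to express $D$ through the leverage histogram.

\begin{thm}[Histogram formula]\label{t:hist}
Suppose Assumptions 1 and 2 hold with i.i.d.\ rows as cells. Put
\[
\bar p=\frac1n\sum_iv_i^2p_i,\qquad
\Lambda=\frac1G\sum_iv_i^2(p_i-\bar p)^2+\frac{n\bar p}{G^2}.
\]
Then $D=\Lambda+o_p(1+\Lambda)$ and $\max_g\|r_g\|^2=O_p(\sqrt G(1+\Lambda))$.

Suppose further that $x_i=\pi'w_i+V_i$, where $V_i$ is independent of $w_i$ with mean zero, unit variance and bounded fourth moment. Then $\Lambda$ may be replaced by
\[
\Lambda^\circ=\frac1G\sum_i\Big(p_i-\frac kn\Big)^2+\frac k{G^2}.
\]
\end{thm}

Thus $\Lambda^\circ=m(\text{variance}+\text{mean}/G)$ for the histogram of the $p_i$. The quantity $\Lambda$ is the same expression for the histogram weighted by $v_i^2$. For the dispersion to vanish, the standard deviation must be $o(m^{-1/2})$ and the mean must be $o(G/m)$.

\begin{cor}\label{c:k}
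Under all the conditions of Theorem \ref{t:hist}, fix $\rho>0$, and assume \eqref{boot} for the bootstrap.
\begin{enumerate}
\item[(i)] If $\Lambda^\circ\xrightarrow{p}\Lambda_0<\infty$, then Assumption 4 holds with $\theta_0^2=\rho\Lambda_0$. The LZ, BM and classical bootstrap tests have worst-case size $\alpha$ if and only if $\Lambda_0=0$.
\item[(ii)] If $\liminf k/G^2>0$, their worst-case sizes exceed $\alpha$. If $k/G^2\to\infty$, they equal one.
\end{enumerate}
\end{cor}

\section{Numerical Results}

The table evaluates the limits in Theorems \ref{t:sharp} and \ref{t:lco} at the nominal 5\% level. The entries come from the formulas and are not simulation results.

\begin{center}
\begin{tabular}{cccccc}\toprule
&Range of LZ standard&\multicolumn{4}{c}{Worst-case size (\%)}\\
$\theta_0$&error / true value&LZ&BM&Classical bootstrap&Jackknife\\\midrule
0.25&0.88 to 1.13&8.4&6.6&6.5&5.0\\
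0.5&0.78 to 1.28&12.6&8.4&11.7&5.0\\
1&0.62 to 1.62&22.6&12.6&32.7&5.0\\
2&0.41 to 2.41&41.7&22.6&69.5&5.0\\\bottomrule
\end{tabular}
\end{center}

For small $\theta_0$ the bootstrap reduces the size distortion from order $\theta_0$ to order $\theta_0^2$. Once $\theta_0$ exceeds about $0.57$, its worst-case size is larger than that of the test it is meant to correct. For a sense of scale, take $\rho=1$ and clusters of 2,500 observations. A histogram with standard deviation $0.01$ then already gives $\sqrt{\rho\Lambda^\circ}\ge0.5$.

\section{Illustrations}

The covariances used to prove Theorem \ref{t:sharp} depend on $\X'\X$. In the next two examples the clusters $(\X_g,u_g)$ are i.i.d., and each example isolates one term of the histogram formula.

\subsection{A Multisite Trial}

Treatment is assigned independently to individuals with probability $1/5$. We code $x_i=2$ for the treated and $x_i=-1/2$ for the others. The controls are an intercept and independent covariates $z_i\sim N(0,I_{k_0})$ with separate slopes in the two arms, as in the interacted regression of Lin (2013). The errors are normal with
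\[
\Omega_g=I+f_gf_g',\qquad f_g=\mathbf 1+sx_g/\sqrt m .
\]
Each site thus has a random intercept and a small random treatment effect proportional to it.

\begin{prop}\label{p:trial}
Let $m=G$ and $\frac32k_0/G^{3/2}\to\lambda\in(0,\infty)$. Then Assumptions 1--4 and \eqref{boot} hold with $\rho=2$, and $q(c)\xrightarrow{p}2+(s-c\lambda)^2$.
\end{prop}

Here $k/n$ is of order $n^{-1/4}$. The two arms have slightly different leverage, so the site intercept no longer cancels when their residuals are contrasted. Take $\lambda=1$. If $s=2$, LZ estimates half of the true variance and its 5\% test rejects with limiting probability 16.6\%. If $s=0$, which is the ordinary random effects model, LZ is too large by 50\%, yet the classical bootstrap rejects with limiting probability 9.0\%.

\subsection{A Balanced Gaussian Design}

Let $\X$ have independent standard normal entries, and let $d_g$ be the component of $W_gW_g'x_g/n$ orthogonal to $x_g$. The errors are normal with $\Omega_g=I+f_gf_g'$, where $f_g$ has length $\sqrt m$ and direction $d_g/\theta_0+(s+\theta_0)x_g/m$.

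\begin{prop}\label{p:gauss}
Let $k/G^2\to\theta_0^2\in(0,\infty)$, $k/m\to0$ and $\log m=o(G)$. Then Assumptions 1--4 and \eqref{boot} hold with $\rho=1$. Moreover, $G\eta\xrightarrow{p}1$ and $q(c)\xrightarrow{p}1+(s-c\theta_0)^2$.
\end{prop}

Cluster leverage is asymptotically at its minimum possible value $1/G$, and each cluster alone has far more observations than there are regressors. Even so, every bound in Theorem \ref{t:sharp} is attained for a suitable $s$.

\section{Conclusion}

With large clusters, small leverage does not by itself make the conventional cluster-robust methods reliable. The relevant quantity is the leverage dispersion $D$, which can be computed before the outcome is seen. For i.i.d.\ regressors it can be read from the first two moments of the leverage histogram. Our results give a reason to leave out clusters even when the controls are a negligible fraction of the sample.

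Theorem \ref{t:finite} holds for arbitrary designs. The exact limits use equal cluster sizes and regressors that are independent across cells. We have not determined the range of the bias when regressors are strongly dependent throughout a large cluster, since errors from other clusters may then contribute at first order.

\section*{References}
{\small
Anatolyev, S. and Ng, C. F. (2026). Many covariate and cluster robust estimation and inference.

Bell, R. M. and McCaffrey, D. F. (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology} 28, 169--181.

Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2008). Bootstrap-based improvements for inference with clustered errors. \emph{Review of Economics and Statistics} 90, 414--427.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

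Chen, Y. (2026). Robust variance estimation in linear regression: a projection-geometry perspective. arXiv:2609.01804.

Chesher, A. and Jewitt, I. (1987). The bias of a heteroskedasticity consistent covariance matrix estimator. \emph{Econometrica} 55, 1217--1222.

D'Adamo, R. (2019). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

Djogbenou, A. A., MacKinnon, J. G. and Nielsen, M. \O. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212, 393--412.

Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

Hansen, B. E. (2025). Jackknife standard errors for clustered regression. Manuscript, University of Wisconsin.

Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

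Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.

Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory} 25, 1--7.

MacKinnon, J. G., Nielsen, M. \O. and Webb, M. D. (2023). Fast and reliable jackknife and bootstrap methods for cluster-robust inference. arXiv:2301.04527.

Ng, C. F. (2022). Robust inference in high dimensional linear model with cluster dependence. arXiv:2212.05554.

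Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
}

\appendix
\section{Proofs of Results}

We write $\E_X$ for expectation given $\X$, and $C$ for a constant that may change from line to line.

\subsection{Proof of Theorem \ref{t:finite}}

\begin{lem}\label{l:shear}
For vectors $A,B$ with $\|B\|\le\kappa$,
\[
\psi(\kappa)^{-2}\le\frac{1+\|A-B\|^2}{1+\|A\|^2}\le\psi(\kappa)^2 .
\]
For scalars with $B=\kappa$, the two bounds are attained at $A=\psi(\kappa)$ and $A=-1/\psi(\kappa)$ respectively.
\end{lem}
\begin{proof}
The linear map $(s_1,s_2)\mapsto(s_1,s_2+\kappa s_1)$ has norm $\psi(\kappa)$. Hence $1+(\|A\|+\kappa)^2\le\psi(\kappa)^2(1+\|A\|^2)$, which gives the upper bound. Exchanging $A$ and $A-B$ gives the lower bound. Attainment follows from $\psi-\kappa=1/\psi$.
\end{proof}

Let $\check v_g=(1-\tau_g)v_g$. Then
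\[
v_g'\hat u_g=(\check v_g-r_g)'u_g-\sum_{h\ne g}v_g'H_{gh}u_h,
\]
and the two terms are uncorrelated. With $F=\operatorname{diag}(F_g)$, it follows that
\[
n\E_X\hat\Sigma_0\ge(\check v-r)'\Omega(\check v-r)\ge\|\check v\|^2+\|F^{1/2}(\check v-r)\|^2 .
\]
Now $r'Fr\le n\theta^2$ and $\|\check v\|^2\ge(1-\tau)^2n$. Apply Lemma \ref{l:shear} with $A=F^{1/2}\check v/\|\check v\|$, $B=F^{1/2}r/\|\check v\|$ and $\kappa=\theta/(1-\tau)$. The right side above is at least
\[
\psi(\kappa)^{-2}\,\check v'\Omega\check v\ge\psi(\kappa)^{-2}(1-\tau)^2n\Sigma .
\]
Finally, $(1-\tau)/\psi(\kappa)=\sqrt{(1-\tau)^2+\theta^2/4}-\theta/2$. \qed

\subsection{Notations and Lemmas}

Here and in the next subsection, Assumptions 1--4 hold and $\beta=\beta_0$. We may take $G\ge3$ and state bounds on the event $\eta\le1/2$. We have $\Sigma\ge1$ and
\begin{equation}\label{basic}
\|r_g\|\le\eta\|v_g\|,\qquad\|v_g\|^2\le\eta n,\qquad\|\Omega\|\|r\|^2\le(1+\rho m)\|r\|^2\le n(\eta^2+\theta^2).
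\end{equation}
Since $H_{gg}-P_{gg}=v_gv_g'/n$, the vector $r_g$ is also the component of $P_{gg}v_g$ orthogonal to $v_g$. For a block diagonal covariance matrix $\Omega$, let
\[
L(\Omega)=\sum_{g\ne h}v_g'P_{gh}\Omega_hP_{hg}v_g .
\]
This measures the contribution of other clusters' errors to the estimated scores.

\begin{lem}\label{l:exp}
Let $u$ be any random vector which, given $\X$, has mean zero and a block diagonal covariance matrix $\Omega$. Let $Q\in\{H,P\}$, $a\in[0,1]$ and $\check u_g=(I-Q_{gg})^{-a}[(I-Q)u]_g$. Then
\begin{multline*}
\E_X\sum_g\Big\{\big(v_g'\check u_g-(v_g-(1-a)r_g)'u_g\big)^2+\big(r_g'\check u_g-r_g'u_g\big)^2\Big\}\\
\le C\big\{\eta\,v'\Omega v+\eta\|\Omega\|\|r\|^2+L(\Omega)\big\}.
\end{multline*}
\end{lem}
\begin{proof}
Write $Q_{gg}v_g=\tau_g^Qv_g+r_g$, where $0\le\tau_g^Q\le\eta$, and let $\chi(s)=(1-s)^{-a}$. On $[0,\eta]$ we have $\chi=1+O(\eta)$, and every divided difference of $\chi$ is $a+O(\eta)$. Since $r_g=(Q_{gg}-\tau_g^QI)v_g$, the spectral theorem gives
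\[
\chi(Q_{gg})v_g=\chi(\tau_g^Q)v_g+ar_g+\epsilon_{1g},\qquad\chi(Q_{gg})r_g=r_g+\epsilon_{2g},
\]
with $\|\epsilon_{1g}\|+\|\epsilon_{2g}\|\le C\eta\|r_g\|$. We multiply these vectors by $[(I-Q)u]_g$. For any vector $c$,
\[
\E_X(c'[(I-Q)u]_g)^2\le\|\Omega\|\|c\|^2,\qquad\E_X(c'[Qu]_g)^2\le\eta\|\Omega\|\|c\|^2 .
\]
So we can drop the terms in $\epsilon_{1g}$ and $\epsilon_{2g}$, and replace $r_g'[(I-Q)u]_g$ by $r_g'u_g$, with total mean squared error at most $C\eta\|\Omega\|\|r\|^2$. Next,
\[
v_g'[(I-Q)u]_g=(1-\tau_g^Q)v_g'u_g-r_g'u_g-\ell_g^Q,\qquad\ell_g^Q=\sum_{h\ne g}v_g'Q_{gh}u_h .
\]
Replacing the factors $\chi(\tau_g^Q)$ and $1-\tau_g^Q$ by one in the first two terms adds at most $C\eta^2(v'\Omega v+\|\Omega\|\|r\|^2)$. Finally, $\E_X\sum_g(\ell_g^P)^2=L(\Omega)$, and $\ell_g^H-\ell_g^P=n^{-1}\|v_g\|^2\sum_{h\ne g}v_h'u_h$. By \eqref{basic}, the latter differences have total mean square at most $\eta\,v'\Omega v$.
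\end{proof}

\begin{lem}\label{l:perm}
Let $J$ be a set of at most two clusters, and let $\cS_J$ be generated by $\cS$ and $(\X_l)_{l\in J}$. Let $z=Wc$, where $c$ is a function of $\cS_J$. Then
\[
\sum_{g\notin J}(v_g'z_g)^2=\frac{\big(\sum_{l\in J}v_l'z_l\big)^2}{G-|J|}+\Delta,
\]
where $\Delta\ge0$ and $\E(\Delta\mid\cS_J)\le\sum_{g,t}(v_{gt}'z_{gt})^2\le\nu\|z\|^2$.
\end{lem}
\begin{proof}
Since $v'z=0$, the term $\Delta$ is the sum of squared deviations of the numbers $v_g'z_g$, $g\notin J$, from their average. Given $\cS_J$, the remaining cells are assigned to clusters by uniform permutations, independently over $t$. The number $v_{gt}'z_{gt}$ is a fixed function of the cell $\X_{gt}$. Hence $v_g'z_g$ is a sum of $T$ independent draws. Its mean is the average above, and its variance is at most $(G-|J|)^{-1}\sum_{h,t}(v_{ht}'z_{ht})^2$. Sum over $g\notin J$.
\end{proof}

Let $\bar\Omega$ be block diagonal with blocks $\bar\Omega_g=\E_X\tilde u_g\tilde u_g'$. This is the covariance matrix of $u^*$ given $\X$, and $\|\bar\Omega\|\le4\|\Omega\|$.

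\begin{lem}\label{l:leak}
We have $L(\Omega)=o_p(n\Sigma)$ and $v'\bar\Omega v=O_p(n\Sigma)$. Under \eqref{boot}, also $L(\bar\Omega)=o_p(n\Sigma)$.
\end{lem}
\begin{proof}
Let $h\in J$, and let $\Psi$ be a positive semidefinite $m\times m$ matrix that is a function of $\cS_J$. Apply Lemma \ref{l:perm} to each column of $P_{\cdot h}\Psi^{1/2}$ and add. With $c_J=\sum_{l\in J}P_{hl}v_l$, this gives
\begin{equation}\label{anova}
\sum_{g\notin J}v_g'P_{gh}\Psi P_{hg}v_g=\frac{c_J'\Psi c_J}{G-|J|}+\Delta,\qquad\E(\Delta\mid\cS_J)\le\nu\|P_{hh}\|\tr\Psi .
\end{equation}
Taking $J=\{h\}$ and $\Psi=\Omega_h$ and summing over $h$, we obtain
\[
L(\Omega)\le\frac{2}{G-1}\big(\eta^2n\Sigma+\|\Omega\|\|r\|^2\big)+\sum_h\Delta_h .
\]
The first term is $o_p(n\Sigma)$ by \eqref{basic}. Fix $\epsilon\le1/2$, and let $I_h$ be the indicator of $\nu\|P_{hh}\|\le\epsilon$. It is a function of $\cS_{\{h\}}$, so $\E\sum_hI_h\Delta_h\le\epsilon(1+\bar\rho)n$. All the $I_h$ equal one with probability tending to one, and $\epsilon$ is arbitrary. Hence $\sum_h\Delta_h=o_p(n)$, which proves the first claim. The second follows from Lemma \ref{l:exp} with $Q=P$ and exponent $b$.

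For the third claim, write $\bar\Omega_h=\sum_l\Psi_{hl}$, where
\[
\Psi_{hl}=(I-P_{hh})^{-b}(I-P)_{hl}\,\Omega_l\,(I-P)_{lh}(I-P_{hh})^{-b}
\]
is a function of $\cS_{\{h,l\}}$. Use \eqref{anova} with $J=\{h,l\}$, and keep the term $g=l\ne h$ separately. Then
\[
L(\bar\Omega)\le\frac{4}{G-2}\big(\eta^2v'\bar\Omega v+\|\bar\Omega\|\|r\|^2\big)+\sum_{h,l}\Delta_{hl}+3\sum_{h\ne l}\|P_{hl}v_l\|^2\tr\Psi_{hl}.
\]
The first term is $o_p(n\Sigma)$. The second is $o_p(n)$, because
\[
\E\sum_{h,l}I_h\Delta_{hl}\le\epsilon\,\E\sum_hI_h\tr\bar\Omega_h\le4\epsilon(1+\bar\rho)n .
\]
For the last term, note that
\[
\|P_{hl}v_l\|^2\le\eta\,v_l'P_{ll}v_l,\qquad\sum_{h\ne l}\tr\Psi_{hl}\le4\tr(P_{ll}\Omega_l)\le C\eta m .
\]
Lemma \ref{l:perm} with $J=\emptyset$, applied to the $k$ columns of $W(W'W)^{-1/2}$, gives $\E(\sum_lv_l'P_{ll}v_l\mid\cS)\le\nu k$. So the last term is $O_p(m\eta^2\nu k)$, which is $o_p(n)$ by \eqref{boot}.
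\end{proof}

\subsection{Proofs of Theorems \ref{t:rep}, \ref{t:sharp} and \ref{t:lco}}

Put $A=F^{1/2}v/\sqrt n$ and $B=F^{1/2}r/\sqrt n$. Since $v'r=0$,
\begin{equation}\label{q}
q(c)=1+\|A-cB\|^2+c^2\|r\|^2/n,\qquad\|B\|\le\theta,\qquad\|r\|^2/n\le\eta^2 .
\end{equation}
By Lemma \ref{l:shear}, the ratio $q(c)/q(0)$ and its inverse are $O_p(1)$ for each fixed $c$.

{\bfseries Proof of Theorem \ref{t:rep}.}
Let $\xi_g(c)=(v_g-cr_g)'u_g$. Given $\X$, these variables are independent, and their variances add up to $nq(c)$. By Assumptions 3 and 4 and \eqref{basic},
\[
\max_g\E_X\xi_g(c)^2\le2\max_gv_g'\Omega_gv_g+2c^2(1+\rho m)\max_g\|r_g\|^2=o_p(n\Sigma).
\]
The fourth moment bound therefore gives $\sum_g\E_X\xi_g(c)^4=o_p(n^2\Sigma^2)$. By the inequalities of Chebyshev and Markov,
\begin{equation}\label{lln}
\sum_g\xi_g(c)^2=nq(c)+o_p(n\Sigma),\qquad\max_g\xi_g(c)^2=o_p(n\Sigma).
\end{equation}
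By Lyapunov's theorem, $v'u/\sqrt{n\Sigma}$ is asymptotically standard normal given $\X$. Lemmas \ref{l:exp} and \ref{l:leak} give
\begin{equation}\label{score}
\E_X\sum_g\big(v_g'(I-H_{gg})^{-a}\hat u_g-\xi_g(1-a)\big)^2=o_p(n\Sigma).
\end{equation}
Part (i) follows from \eqref{lln}, \eqref{score} and the triangle inequality, since $t_a=v'u/(n\hat\Sigma_a)^{1/2}$.

For part (ii), Lemma \ref{l:exp} with $Q=P$ and exponent $b$ shows that, for fixed $c$,
\begin{equation}\label{shift}
\sum_g\big((v_g-cr_g)'\tilde u_g-\xi_g(c+1-b)\big)^2=o_p(n\Sigma).
\end{equation}
Take $c=0$. By \eqref{lln}, $\sum_g(v_g'\tilde u_g)^2=nq(1-b)+o_p(n\Sigma)$, and the largest term is $o_p(n\Sigma)$. Hence $v'u^*/\sqrt{nq(1-b)}$ is asymptotically standard normal given the data.

Now apply Lemma \ref{l:exp} to the vector $u^*$, with $Q=H$ and covariance matrix $\bar\Omega$. The bound is $o_p(n\Sigma)$ by Lemma \ref{l:leak}. Use $\omega_g^2=1$, then \eqref{shift} with $c=1-a$, and then \eqref{lln}. The bootstrap variance estimator satisfies
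\[
n\hat\Sigma_a^*=\sum_g\big((v_g-(1-a)r_g)'\tilde u_g\big)^2+o_p(n\Sigma)=nq(2-a-b)+o_p(n\Sigma)
\]
under the joint law of the data and the signs. By Markov's inequality the same holds in bootstrap probability, which proves (ii). \qed

Up to $o_p(1)$, the rejection probabilities of the $t$-test and of the bootstrap test, given $\X$, are therefore
\begin{equation}\label{rej}
2\Phi\bigg(-z_\alpha\sqrt{\frac{q(1-a)}{q(0)}}\bigg)\qquad\text{and}\qquad
2\Phi\bigg(-z_\alpha\sqrt{\frac{q(1-a)\,q(1-b)}{q(0)\,q(2-a-b)}}\bigg).
\end{equation}

{\bfseries Proof of Theorem \ref{t:sharp}.}
The inequalities in (i), and the upper bound on the size in (ii), follow from Theorem \ref{t:rep}, \eqref{q}, \eqref{rej} and Lemma \ref{l:shear}. For (iii), \eqref{q} gives $q(1)\ge1$ and
\[
\sqrt{q(0)q(2)}\le\frac{q(0)+q(2)}2=q(1)+\|B\|^2+\frac{\|r\|^2}n\le q(1)(1+\theta^2+\eta^2).
\]
Together with \eqref{rej}, this gives the upper bound on the size.

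It remains to show attainment. If $\theta_0=0$, take $\Omega=I$. Otherwise fix a real number $s$. Put $f_g=0$ if $r_g=0$. If $r_g\ne0$, let $f_g$ be the vector of length $\sqrt{\rho m}$ in the direction of
\[
r_g+\frac{s}{\theta_0}\,\frac{\|r_g\|^2}{\|v_g\|^2}\,v_g .
\]
The displayed vector has length $\|r_g\|(1+O(\eta^2))$ by \eqref{basic}. So, uniformly in $g$,
\[
(v_g-cr_g)'f_g=\sqrt{\rho m}\,\|r_g\|\,(s/\theta_0-c)\,(1+O(\eta^2)).
\]
Take normal errors with $\Omega_g=I+f_gf_g'$. This matrix is a function of $\X_g$ and $\cS$, and $\Omega\in\mathcal C(\rho)$. Also,
\[
\max_gv_g'\Omega_gv_g\le\eta n+C\rho m\max_g\|r_g\|^2=o_p(n).
\]
Hence Assumption 3 holds, and $q(c)\xrightarrow{p}1+(s-c\theta_0)^2$. By Lemma \ref{l:shear}, the choices $s=\psi_a$ and $s=-1/\psi_a$ give the two endpoints in (i). Continuity in $s$ gives the points between them. The choice $s=\psi_a$ also attains (ii). The choice $s=\theta_0$ gives $q(1)\xrightarrow{p}1$ and $q(0),q(2)\xrightarrow{p}1+\theta_0^2$, which attains (iii). \qed

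{\bfseries Proof of Theorem \ref{t:lco}.}
The claims for the jackknife and the bootstrap follow from Theorem \ref{t:rep} and \eqref{rej}. For LCOC, put $\mu_g=v_g'W_g\gamma$. Lemma \ref{l:perm} with $J=\emptyset$ gives $\sum_g\mu_g^2=O_p(n)$. By \eqref{score} with $a=1$ and the Cauchy--Schwarz inequality,
\[
n\hat\Sigma_{\rm LCOC}=\sum_g\xi_g(0)^2+\sum_g\mu_g\xi_g(0)+o_p(n\Sigma).
\]
The first sum is $n\Sigma(1+o_p(1))$. Given $\X$, the second has mean zero and variance at most $\max_gv_g'\Omega_gv_g\sum_g\mu_g^2=o_p(n^2\Sigma^2)$. \qed

\subsection{Proofs of Theorem \ref{t:hist} and Corollary \ref{c:k}}

\begin{lem}\label{l:srs}
(i) Let $Y$ be the sum of a simple random sample, with sampling fraction $\phi$, from the vectors $y_1,\ldots,y_N$. Put $\varsigma^2=\phi\sum_j\|y_j\|^2$. Then $\E\|Y-\E Y\|^2\le\varsigma^2$. If all $\|y_j\|\le1$, then also $\E\|Y-\E Y\|^4\le3\varsigma^4+4\varsigma^2$.

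(ii) Partition $n$ items uniformly at random into $G$ groups of size $m$. Let $Z_g$ be the value of a fixed real function at the set of items in group $g$. Then $\Var(G^{-1}\sum_gZ_g)\le2\Var(Z_1)/G$.
\end{lem}
\begin{proof}
The expectation of a convex function of $Y$ does not decrease if we sample with replacement instead (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vector values). For independent terms, (i) follows by expanding the powers.

For (ii), consider the Kneser graph, which joins disjoint $m$-subsets. Its eigenvalues are $(-1)^j\binom{n-m-j}{m-j}$ for $0\le j\le m$ (Lov\'asz, 1979). Divided by the degree, those with $j\ge1$ have modulus at most $m/(n-m)=1/(G-1)$. Hence $|\mathrm{Cov}(Z_1,Z_2)|\le\Var(Z_1)/(G-1)$.
\end{proof}

{\bfseries Proof of Theorem \ref{t:hist}.}
Choose constants $\epsilon_n\to0$ with $\Pr(\eta\nu>\epsilon_n)\to0$. If $\eta\nu\le\epsilon_n$ and $\nu>\epsilon_nm$, then $m\eta\le1$. In that case $D\le m\eta^2$, $\Lambda\le2m\eta^2$ and $\|r_g\|^2\le m\eta^2\nu$ are all $O(\epsilon_n)$, and there is nothing to prove.

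We may therefore condition on the unordered list of the $n$ rows, and assume $\nu\le\epsilon_nm$ and $\nu\max_ip_i\le\epsilon_n\le1$. The clusters now form a uniform random partition, and $m\to\infty$. Let $\phi_j$ be the probability that $j$ given rows all lie in a given cluster. Then $\phi_j\le G^{-j}$ and $G^2\phi_2\to1$. Denote the two terms of $\Lambda$ by $\Lambda_1$ and $\Lambda_2$, and write
\[
(P_{gg}-\bar pI)v_g=\delta_g+e_g,\qquad\delta_i=(p_i-\bar p)v_i,\qquad e_i=\sum_{j\in g,\,j\ne i}P_{ij}v_j\quad(i\in g).
\]
The vector $r_g$ is the component of $\delta_g+e_g$ orthogonal to $v_g$.

\emph{Second moments.} We have $\sum_{j\ne i}P_{ij}v_j=-p_iv_i$ and $\sum_{i\ne j}P_{ij}^2=p_j(1-p_j)$ for fixed $i$ and fixed $j$ respectively. Hence
\begin{gather*}
\E\|\delta_g\|^2=\Lambda_1,\qquad\E\,\delta_g'e_g=-\phi_2G\Lambda_1,\\
\E\|e_g\|^2=(\phi_2-\phi_3)\sum_jv_j^2p_j(1-p_j)+\phi_3\sum_iv_i^2p_i^2=(1+o(1))\Lambda_2 .
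\end{gather*}
Thus $\E\|\delta_g+e_g\|^2=(1+o(1))\Lambda$.

\emph{Fourth moments.} Since $\delta_i^2\le1$, Lemma \ref{l:srs}(i) gives $\E\|\delta_g\|^4\le\Lambda_1^2+\Lambda_1$. For $e_g$ we use the standard decoupling device. Split $g$ into sets $S$ and $S'$ by fair coin tosses, and let $\Pi_S$ be the projection on the coordinates in $S$. Then $e_g$ is four times the average of $Y=\Pi_SP\Pi_{S'}v$ over the tosses, so $\E\|e_g\|^4\le256\,\E\|Y\|^4$.

Given $S$, the set $S'$ is a simple random sample from the complement of $S$, with fraction at most $1/G$. The summands $\Pi_SP_{\cdot j}v_j$ of $Y$ have norm at most one. Since $Pv=0$,
\[
\|\E(Y\mid S)\|\le\frac{\|P\Pi_Sv\|}{G},\qquad\varsigma^2\le\frac1G\sum_{i\in S}\kappa_i,\qquad\text{where }\kappa_i=\sum_jP_{ij}^2v_j^2 .
\]
Here $\kappa_i\le\nu p_i\le1$ and $\sum_i\kappa_i=G^2\Lambda_2$. As $S\subset g$, we get $\E\varsigma^4\le\Lambda_2^2+\Lambda_2$. Given $|S|$, the vector $P\Pi_Sv$ is itself a sample sum with mean zero, so $\E\|P\Pi_Sv\|^4\le3(G\Lambda_2)^2+4G\Lambda_2$. Lemma \ref{l:srs}(i) applied to $Y$ now yields
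\begin{equation}\label{four}
\E\|r_g\|^4\le\E\|\delta_g+e_g\|^4\le C(1+\Lambda)^2 .
\end{equation}

\emph{The component along $v_g$.} Since $\sum_iv_i\delta_i=0$, we have $\E(v_g'\delta_g)^2\le\nu\Lambda_1$. Sorting the terms of $(v_g'e_g)^2$ by their number of distinct indices gives
\begin{align*}
\E(v_g'e_g)^2&=\phi_4(n\bar p)^2+4(\phi_3-\phi_4)\sum_iv_i^4p_i^2+2(\phi_2-2\phi_3+\phi_4)\sum_{i\ne j}v_i^2v_j^2P_{ij}^2\\
&\le\Lambda_2^2+6\nu\Lambda_2 .
\end{align*}
Now $\nu/m\to0$ and $\Lambda_2/m=\bar p/G\to0$. Also, $\|v_g\|^2$ has mean $m$ and variance at most $m\nu$, so $\|v_g\|^2/m\xrightarrow{p}1$. It follows that
\[
\|\delta_g+e_g-r_g\|^2=\big(v_g'(\delta_g+e_g)\big)^2/\|v_g\|^2=o_p(1+\Lambda).
\]
This variable is at most $\|\delta_g+e_g\|^2$. By \eqref{four} and uniform integrability, its expectation is $o(1+\Lambda)$. We conclude that
\begin{equation}\label{mean}
\E\|r_g\|^2=\Lambda+o(1+\Lambda),\qquad\E\|r_g-\delta_g\|^2\le C\Lambda_2+o(1+\Lambda).
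\end{equation}
Lemma \ref{l:srs}(ii) and \eqref{four} give $\Var(D)\le C(1+\Lambda)^2/G$. Hence $D=\Lambda+o_p(1+\Lambda)$. Moreover, $\max_g\|r_g\|^2\le(\sum_g\|r_g\|^4)^{1/2}=O_p(\sqrt G(1+\Lambda))$.

\emph{Removing the weights.} For the second claim we condition on $W$ instead. Then $\hat v=V-PV$ and $\E(PV)_i^2=p_i$, so $\E|\hat v_i^2-V_i^2|\le2\sqrt{p_i}$. In particular $\|\hat v\|^2/n\xrightarrow{p}1$. For any numbers $c_i$ that depend only on $W$,
\[
\sum_ic_iv_i^2=\sum_ic_i+o_p\Big(\sum_i|c_i|\Big)+O_p\Big(\big(\textstyle\sum_ic_i^2\big)^{1/2}\Big).
\]
Take first $c_i=(p_i-k/n)^2/G+p_i/G^2$. These numbers are nonnegative, tend to zero uniformly and add up to $\Lambda^\circ$. The left side equals $\Lambda+m(\bar p-k/n)^2$, which is therefore $\Lambda^\circ+o_p(1+\Lambda^\circ)$. Take next $c_i=\sqrt m(p_i-k/n)/n$, for which $\sum_ic_i=0$ and $n\sum_ic_i^2\le\Lambda^\circ$. This gives $m(\bar p-k/n)^2=o_p(\Lambda^\circ)$. Hence $\Lambda=\Lambda^\circ+o_p(1+\Lambda^\circ)$. \qed

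{\bfseries Proof of Corollary \ref{c:k}.}
Part (i) follows from Theorems \ref{t:hist} and \ref{t:sharp}. For (ii), suppose $k/G^2\ge c>0$ for all large $n$, and put $\rho'=\rho c/\Lambda^\circ$. This is a function of $\cS$, and $\rho'\le\rho$, so $\mathcal C(\rho')\subset\mathcal C(\rho)$. By Theorem \ref{t:hist}, Assumption 4 holds for $\rho'$ with $\theta_0^2=\rho c$. The sizes in Theorem \ref{t:sharp} at this value of $\theta_0$ are thus lower bounds. They exceed $\alpha$ and tend to one as $c\to\infty$. \qed

\subsection{Proofs of Propositions \ref{p:trial} and \ref{p:gauss}}

{\bfseries Proof of Proposition \ref{p:trial}.}
Rescale the controls so that $\E w_iw_i'=I$. The rows are sub-Gaussian and $k/n\to0$, so $\|W'W/n-I\|=o_p(1)$. By chi-square tail bounds, $np_i/k_0$ tends to $5$ in the treated arm and to $5/4$ in the other, uniformly in $i$.

Let $e^1$ and $e^0$ be the residuals from regressing the indicator of each arm on that arm's covariates. The vector $e^1/\|e^1\|^2-e^0/\|e^0\|^2$ lies in the column space of $\X$, is orthogonal to $W$, and has a positive inner product with $x$. It is therefore a positive multiple of $v$. The design distribution is invariant under sign changes of individual $z_j$. Hoeffding's inequality for these signs shows that each residual equals $1+O_p((\max_ip_i\log n)^{1/2})$ uniformly on its own arm. Hence $\max_i|v_i-x_i|=o_p(1)$ and $\nu=O_p(1)$.

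By \eqref{chernoff}, $\eta=O_p(G^{-1/2}\log G)$, which gives Assumption 2 and \eqref{boot}. Direct calculation gives $\Lambda_1\xrightarrow{p}\lambda^2$ and $\Lambda_2\xrightarrow{p}0$, so Theorem \ref{t:hist} gives Assumption 4.

We have $\|f_g\|^2\le2m$ for large $m$. By the second part of \eqref{mean}, we may replace $r_g$ by $\delta_g$ in $q(c)$. Thus
\[
q(c)=1+\frac1G\sum_gZ_g+o_p(1),\qquad Z_g=\frac1m\Big(\sum_{i\in g}\zeta_i\Big)^2,\qquad\zeta_i=(v_i-c\delta_i)f_i .
\]
Here $\zeta_i=x_i+o_p(1)$ uniformly, so the empirical variance of the $\zeta_i$ tends to one. Since $v'\mathbf 1=0$,
\[
\frac{\sqrt m}n\sum_i\zeta_i=s-c\,\frac{\sqrt m}{n}\sum_ip_ix_i+o_p(1)=s-c\lambda+o_p(1).
\]
Given the unordered rows, $Z_g$ therefore has mean $1+(s-c\lambda)^2+o_p(1)$. By Lemma \ref{l:srs}(i), its second moment is $O_p(1)$. Lemma \ref{l:srs}(ii) gives the limit of $q(c)$. At $c=0$ we also get $\max_gZ_g=O_p(\sqrt G)$, which verifies the last condition of Assumption 3. \qed

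{\bfseries Proof of Proposition \ref{p:gauss}.}
Since $k$ is of order $G^2$ and $k=o(m)$, standard Gaussian tail bounds give, uniformly in $g$,
\[
\|\X_g'\X_g/m-I\|=o_p(1),\qquad\|W_g'x_g\|^2=mk(1+o_p(1)).
\]
Hence $G\eta\xrightarrow{p}1$. The vector $v$ is uniform on a sphere, so $\nu=O_p(\log n)$. Assumption 2 and \eqref{boot} follow. All the estimates below are uniform in $g$.

The coefficient $\hat\pi=(W'W)^{-1}W'x$ satisfies $\|\hat\pi\|^2=O_p(k/n)$. Therefore
\[
\|\hat v_g-x_g\|=o_p(\sqrt m),\qquad\|W_g'(\hat v_g-x_g)\|=O_p(\sqrt{mk/G}),
\]
and $v=(1+o_p(1))\hat v$. Since $\sqrt m\sqrt{mk}/n\to\theta_0$, the three vectors $W_gW_g'x_g/n$, $P_{gg}x_g$ and $P_{gg}v_g$ have length $\theta_0+o_p(1)$ and differ from one another by $o_p(1)$. The component of the first along $x_g$, and that of the last along $v_g$, have length $O_p(\sqrt m\,k/n)=O_p(\sqrt{k/m})$. Thus
\[
\|d_g\|=\theta_0+o_p(1),\qquad\|r_g-d_g\|=o_p(1),\qquad\|P_{gg}x_g-d_g\|=o_p(1),
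\]
and Assumption 4 holds. Because $d_g'x_g=0$,
\[
d_g'\hat v_g=-d_g'P_{gg}x_g-\sum_{h\ne g}d_g'P_{gh}x_h .
\]
Given $W$ and $x_g$, the sum is normal with mean zero and variance at most $\|P_{gg}\|\|d_g\|^2$. Its maximum modulus over $g$ is $O_p(\sqrt{\log G/G})$. Hence $d_g'v_g=-\theta_0^2+o_p(1)$.

Finally, $v_g'x_g/m=1+o_p(1)$, $r_g'x_g/m=o_p(1)$, and the vector $d_g/\theta_0+(s+\theta_0)x_g/m$ has length $1+o_p(1)$. It follows that
\[
v_g'f_g/\sqrt m=s+o_p(1),\qquad r_g'f_g/\sqrt m=\theta_0+o_p(1).
\]
This gives Assumption 3 and the limit of $q(c)$. \qed

\end{document}
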